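# Backpropagation With a Lazy Random Initialization Learns Any $N$ Separated Samples Using $\tilde O(\sqrt{mN})$ Hidden Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-hidden-layer feedforward networks (TLFNs) with $O(\sqrt{mN})$ sigmoid neurons can store any $N$ distinct samples with $m$ outputs. This paper proves that backpropagation can train networks of nearly this size without any randomness in the data. Let $m\le N$, let the inputs and targets lie in unit balls, and let the inputs be at least $\delta$ apart. With probability 0.99, online backpropagation drives the error of a TLFN with $O(\delta^{-1}\sqrt{mN}\log^{5/2}(N/\delta))$ hidden neurons to zero, in any input dimension. With $O(\log(2/\delta))$ additional narrow layers, $O(\sqrt{mN}\log^{5/2}N+\log^2(N/\delta))$ hidden neurons suffice, and error $\epsilon$ is reached within $O(\log^{7/2}N\,\log(N/\epsilon))$ epochs, however small $\delta$ is. The initial weights are random and use only $N$, $\delta$ and the dimensions. They are of the lazy type: the last hidden layer consists of mirrored pairs with polynomially large output weights. The order $\sqrt{mN}$ is necessary in the worst case. To our knowledge, earlier guarantees assuming only separation required at least $N$ hidden neurons.**

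***Index Terms*—Backpropagation, learning capability, neural tangent kernel, storage capacity, two-hidden-layer feedforward networks (TLFNs).**

## I. Introduction

A feedforward network can learn a data set only if suitable weights exist and a training algorithm can find them. Each requirement puts a demand on the number of hidden neurons, and the known answers to the two are far apart.

Existence is well understood. Tamura and Tateishi [2] showed that a second hidden layer lowers the number of neurons needed for $N$ scalar targets from $N$ to about $N/2$. Huang [1] reduced it to $2\sqrt{(m+2)N}$ for any $N$ distinct samples with $m$ outputs. Square-root bounds were later obtained for ReLU and threshold networks [3], [4] and, on generic data, for analytic activations [5]. Counting parameters shows that the order is optimal.

Huang's network is assembled by sorting the inputs, placing quantizers and inverting matrices. His paper ends by recalling doubts that backpropagation is strong enough to find networks that fit the data accurately. The theory of gradient training has since grown greatly. However, when nothing is assumed except that the inputs are separated, the convergence proofs we know use a hidden layer with at least $N$ neurons [6]–[9]. So does the eigenvalue bound of Karhadkar, Murray and Montúfar [10] for such inputs.

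Smaller networks have been analyzed when the data are random. Daniely [11] and Montanari and Zhong [12] treat one hidden layer with isotropic random inputs. Bombari, Amani and Mondelli [13] reach $\tilde O(\sqrt N)$ neurons for independent inputs with a concentration property; at fixed depth, their input dimension must be about $\sqrt N$ or more. Ge, Wang and Zhao [14] reach $O(\sqrt N)$ neurons with polynomial activations, randomly perturbed inputs and an input dimension that is a fixed power of $N$. None of these results covers a grid, a curve or the full Boolean cube.

This leaves the following question: *can backpropagation, started from random weights, learn arbitrary samples with about as few neurons as are needed to store them?*

We prove that it can, from a lazy initialization [15]. This means that the neurons of the last hidden layer start in identical pairs whose output weights are opposite and polynomially large. Similar initializations are used in [11] and [13]. Suppose that $m\le N$, that inputs and targets lie in unit balls, and that the inputs are at least $\delta$ apart. The following statements hold with high probability.

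1) A TLFN with $\tilde O(\sqrt{mN}/\delta)$ hidden neurons learns the samples. For fixed $\delta$ and fixed accuracy, the number of epochs is polylogarithmic in $N$ (Theorem 3.2).
2) With about $\log_2(1/\delta)$ additional narrow random layers, $\delta$ enters the number of neurons only through an additive polylogarithmic term. It does not enter the number of epochs at all (Theorem 4.1).
3) If the rate and the output scale may depend on the inputs and the initial draw, a TLFN with $2\sqrt{(2m+1)N}+O(m)$ hidden neurons suffices for any distinct samples (Theorem 4.2). For one output this is Huang's number up to an additive constant.

For example, every Boolean function of $n$ variables is learned from its truth table by a TLFN with $O(n^3 2^{n/2})$ hidden neurons, in polynomially many epochs.

The main step is a lower bound on the smallest eigenvalue of the neural tangent kernel [16] when the number of weights barely exceeds $mN$. The usual argument, as in [7], combines the Schur product theorem with a matrix Chernoff bound. It pays for the largest eigenvalue of the Gram matrix of the preceding layer, and for correlated inputs this forces about $N$ neurons. Our analysis differs in two ways. First, we cut off the large eigenvalues of that Gram matrix. Second, we prove that every diagonal entry stays large after the cut, even though the matrix may have rank only about $\sqrt N$ (Lemma 3.2). Only the randomness of the weights is used.

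Section II describes the training rule and the initial weights. Section III treats TLFNs, and Section IV treats inputs that may be very close together. Section V discusses storage capacity, and Section VI concludes.

## II. Preliminaries

### A. Learning N Samples by Online Backpropagation

We are given $N\ge2$ samples $(\mathbf x_i,\mathbf t_i)\in\mathbf R^n\times\mathbf R^m$ with
$$\|\mathbf x_i\|\le1,\qquad \|\mathbf t_i\|\le1,\qquad \|\mathbf x_i-\mathbf x_j\|\ge\delta\quad(i\ne j), \tag{1}$$
where $0<\delta\le1$. Any samples with distinct inputs satisfy (1) for some $\delta$ after rescaling. Norms are Euclidean or operator norms, and $\succeq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix a failure probability $0<p\le1/2$ and put
$$\Lambda=\ln\frac{mN}{\delta p}.$$

Networks are layered and fully connected. Hidden neurons use $g(s)=1/(1+e^{-s})$, and output neurons are linear. Note that $0<g'(s)\le\min\{1/4,e^{-|s|}\}$ and $|g''|\le1$.

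Let $\theta$ collect all weights and biases. Let $\mathbf r_i(\theta)\in\mathbf R^m$ be the output on $\mathbf x_i$ minus $\mathbf t_i$, and let $\mathbf J_i(\theta)$ be its Jacobian. Stacking over $i$ gives $\mathbf r\in\mathbf R^{mN}$ and $\mathbf J$. *Online backpropagation* is the rule
$$\theta_{s+1}=\theta_s-\eta\,\mathbf J_{i_s}(\theta_s)^T\mathbf r_{i_s}(\theta_s), \tag{2}$$
where the $i_s$ are independent and uniform on $\{1,\dots,N\}$. All layers use the same learning rate $\eta$, and arithmetic is exact. An *epoch* consists of $N$ steps.

### B. Initial Weights

The *normalized input* $\mathbf y$ of the first hidden layer is $\mathbf x$. For a later layer it is the output vector of the preceding layer divided by the square root of that layer's width. Thus $\|\mathbf y\|\le1$.

A neuron has *type* $(T,B)$ if its initial output is $g(\mathbf w\cdot\mathbf y+b)$, with independent $\mathbf w\sim\mathcal N(0,T^2\mathbf I)$ and $b\sim\mathcal N(0,B^2)$. The normalization only sets the initial variances; rule (2) acts on the actual weights.

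The last hidden layer is *mirrored*. It consists of $K$ pairs, and the two neurons of a pair start with the same incoming weights and bias. Their outgoing weight vectors are $\gamma\boldsymbol\sigma_j$ and $-\gamma\boldsymbol\sigma_j$, where $\gamma\ge1$ and $\boldsymbol\sigma_j$ is uniform on $\{-1,1\}^m$. The output biases start at zero. Apart from this pairing all draws are independent, and the pairs are not tied during training.

The initial output is zero whatever the parameters of the earlier layers are. Hence
$$\|\mathbf r(\theta_0)\|\le\sqrt N, \tag{3}$$
and the columns of $\mathbf J(\theta_0)$ that belong to layers before the last hidden layer vanish.

### C. Known Inequalities

*Lemma 2.1 [17]:* Let $\mathbf S$ be a sum of independent positive semidefinite $d\times d$ random matrices, each of norm at most $a$.

1) If $E\mathbf S\succeq\mu\mathbf I$, then $\mathbf S\succeq(\mu/2)\mathbf I$ except with probability at most $d\,e^{-\mu/(8a)}$.
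2) If $E\mathbf S=\mu\mathbf I$, then $\mathbf S\preceq2\mu\mathbf I$ except with probability at most $d\,e^{-\mu/(3a)}$.

We also use Schur's theorem that the entrywise product $\mathbf A\circ\mathbf B$ of positive semidefinite matrices is positive semidefinite. Finally, a $d\times d$ matrix of independent standard Gaussians has norm at most $3\sqrt d$, except with probability at most $e^{-d/2}$ [18].

## III. Learning Capability of Randomly Initialized TLFNs

### A. One Random Neuron

For $0<d\le1$ put $\ell(d)=\ln(2N/d)$. We call a neuron *tuned to* $d$ if its type is
$$T=\frac{\sqrt{2\ell(d)}}{d},\qquad B=\frac{C_0\,\ell(d)}{d},$$
where $C_0$ is fixed by the next lemma. The proof uses the Fourier method for interpolation matrices [19].

*Lemma 3.1:* There are absolute constants $C_0\ge16$ and $0<c_0\le1$ with the following property. Let $\mathbf y_1,\dots,\mathbf y_N$ lie in the unit ball and be at least $d$ apart. Let $(\mathbf w,b)$ be tuned to $d$, and let $\phi$ be $g$ or $g'$. Then $\mathbf u=[\phi(\mathbf w\cdot\mathbf y_i+b)]_{i\le N}$ satisfies
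$$E\,\mathbf u\mathbf u^T\succeq\lambda(d)\,\mathbf I,\qquad \lambda(d)=\frac{c_0\,d}{\ell(d)}.$$

*Proof:* Write $\ell=\ell(d)>1$ and $\psi(s)=\phi(s+1)-\phi(s)$. Then $\psi\ne0$ and $|\psi(s)|\le e^{1-|s|}$. Its Fourier transform is therefore analytic and not identically zero, so
$$a=\frac1{2\pi}\int_{|\xi|\ge1}|\hat\psi(\xi)|^2\,d\xi>0 .$$

Fix a unit vector $\mathbf z$. Put $S(b)=\sum_i z_i\phi(\mathbf w\cdot\mathbf y_i+b)$ and $\Delta(b)=S(b+1)-S(b)$. By Plancherel's theorem,
$$E_{\mathbf w}\int\Delta^2\,db=\frac1{2\pi}\int|\hat\psi(\xi)|^2\sum_{i,j}z_iz_j\,e^{-\xi^2T^2\|\mathbf y_i-\mathbf y_j\|^2/2}\,d\xi .$$
The double sum is the expectation of a squared modulus, so it is nonnegative. For $|\xi|\ge1$ the exponentials with $i\ne j$ are at most $e^{-\ell}\le1/(2N)$, so the sum is at least $1/2$. The whole expression is thus at least $a/2$.

Next, $\Delta(b)^2\le\sum_i\psi(\mathbf w\cdot\mathbf y_i+b)^2$. The integral of the $i$th term over $|b|>B$ is at most $e^{2-B}$ if $|\mathbf w\cdot\mathbf y_i|\le B/2$, and at most $e^2$ otherwise. Hence
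$$E_{\mathbf w}\int_{|b|>B}\Delta^2\,db\le Ne^2\left(e^{-B}+2e^{-B^2/(8T^2)}\right)\le3e^2e^{-(C_0-1)\ell}.$$
Choose $C_0$ so that this is at most $a/4$ for both choices of $\phi$. Then
$$\frac a4\le E_{\mathbf w}\int_{-B}^{B}\Delta^2\,db\le4E_{\mathbf w}\int_{-2B}^{2B}S^2\,db .$$
The density of $b$ on $[-2B,2B]$ is at least $c/B$. Therefore $E(\mathbf z\cdot\mathbf u)^2\ge ca/B$, as required. □

### B. The First Hidden Layer

As in [1], let $\mathbf H$ be the $N\times L_1$ output matrix of the first hidden layer. The norm of $\mathbf H\mathbf H^T$ can be of order $NL_1$. We now find below it a matrix with much smaller norm and a large diagonal. In the terminology of [20], this bounds every ridge leverage score of $\mathbf H$ from below.

*Lemma 3.2:* Let the columns $\mathbf u_1,\dots,\mathbf u_{L_1}$ of $\mathbf H$ be independent and identically distributed in $[-1,1]^N$, with $\Sigma=E\,\mathbf u_k\mathbf u_k^T\succeq\lambda\mathbf I$. Let $q,\nu$ be positive integers with $q\nu\le L_1$ and $\lambda\nu\ge16$. Put
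$$\tau=N+\lambda\nu,\qquad \mathbf P=\mathbf H\left(\mathbf I+\mathbf H^T\mathbf H/\tau\right)^{-1}\mathbf H^T .$$
Then $0\preceq\mathbf P\preceq\mathbf H\mathbf H^T$ and $\|\mathbf P\|\le\tau$. With probability at least $1-N2^{-q}$,
$$P_{ii}\ge\lambda\nu/32,\qquad i=1,\dots,N. \tag{4}$$

*Proof:* The matrix $\mathbf P$ arises from $\mathbf H\mathbf H^T$ by replacing each eigenvalue $s$ with $s/(1+s/\tau)\le\min\{s,\tau\}$. This gives the first assertions. By the Cauchy–Schwarz inequality, every $\beta\in\mathbf R^{L_1}$ satisfies
$$(\mathbf H\beta)_i^2\le P_{ii}\left(\|\beta\|^2+\|\mathbf H\beta\|^2/\tau\right). \tag{5}$$

Fix $i$ and a block of $\nu$ columns, and let $\mathbf e_i$ be the $i$th unit vector. Put $\beta_k=\mathbf u_k^T\Sigma^{-1}\mathbf e_i$ on the block and $\beta_k=0$ elsewhere. On the block,
$$E\,\beta_k\mathbf u_k=\mathbf e_i,\qquad E\,\beta_k^2=(\Sigma^{-1})_{ii}\le1/\lambda .$$
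Thus $(\mathbf H\beta)_i$ has mean $\nu$ and variance at most $\nu/\lambda$. By Chebyshev's inequality it is at least $\nu/2$, except with probability at most $4/(\lambda\nu)\le1/4$.

Independence and $\|\mathbf u_k\|^2\le N$ also give
$$E\|\beta\|^2\le\nu/\lambda,\qquad E\|\mathbf H\beta\|^2\le\nu^2+\nu N/\lambda=\nu\tau/\lambda .$$
By Markov's inequality, the bracket in (5) is at most $8\nu/\lambda$, except with probability at most $1/4$.

Both events therefore occur together with probability at least $1/2$, and then (5) yields $P_{ii}\ge\lambda\nu/32$. These events depend only on the chosen block. Among $q$ disjoint blocks, all fail with probability at most $2^{-q}$. A union bound over $i$ completes the proof. □

### C. The Second Hidden Layer

Put $\lambda_1=\lambda(\delta)$ and $\lambda_2=\lambda(\sqrt{\lambda_1})$. Since $\ell(\delta)\le\Lambda$ and $\ell(\sqrt{\lambda_1})\le C\Lambda$,
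$$\lambda_1\ge c\,\delta\Lambda^{-1},\qquad \lambda_2\ge c\,\delta^{1/2}\Lambda^{-3/2}. \tag{6}$$

Consider a TLFN with $L_1$ neurons in the first hidden layer and $L_2=2K$ in the second. We say that it is *initialized for* $\delta$ if the first layer is tuned to $\delta$ and the second is mirrored and tuned to $\sqrt{\lambda_1}$.

*Theorem 3.1:* There are absolute constants $C_1,C_2$ with the following property. Assume (1) and
$$L_1\ge\frac{C_1\Lambda^2}{\delta},\qquad L_2\ge\frac{C_1m\Lambda^{5/2}}{\delta^{1/2}},\qquad L_1L_2\ge\frac{C_1mN\Lambda^{9/2}}{\delta^{3/2}}. \tag{7}$$
Put $\kappa^2=\gamma^2L_1L_2$ and $R=C_2\Lambda^{7/2}\delta^{-3/2}$. With probability at least $1-p/2$, a TLFN initialized for $\delta$ satisfies
$$\max_i\|\mathbf J_i(\theta_0)\|\le\kappa,\qquad \mathbf J(\theta_0)\mathbf J(\theta_0)^T\succeq\frac{\kappa^2}{R}\,\mathbf I. \tag{8}$$

*Proof:* We exclude four events, each of probability at most $p/8$ when $C_1$ is large.

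*Step 1: Separation is preserved.* Let $\mathbf h_i$ be the $i$th row of $\mathbf H$. For $i\ne j$, the number $\|\mathbf h_i-\mathbf h_j\|^2$ is a sum of $L_1$ independent terms in $[0,1]$. Each has mean at least $2\lambda_1$ by Lemma 3.1. By Lemma 2.1 with $d=1$, the vectors $\mathbf h_i/\sqrt{L_1}$ are at least $\sqrt{\lambda_1}$ apart, except with probability at most $N^2e^{-\lambda_1L_1/4}\le p/8$.

*Step 2: Large eigenvalues are removed.* Take $q=\lceil\log_2(8N/p)\rceil$ and $\nu=\lfloor L_1/q\rfloor$. By (6) and (7), $\nu\ge cL_1/\Lambda$ and $\lambda_1\nu\ge16$. Lemma 3.2 with $\lambda=\lambda_1$ gives (4), except with probability at most $p/8$. From now on, fix a first layer for which Steps 1 and 2 succeed.

*Step 3: The lower bound.* Let $v_{ij}$ be the value of $g'$ at the net input of pair $j$ on sample $i$. Put $\mathbf v_j=[v_{ij}]_{i\le N}$ and $\mathbf V_j=\operatorname{diag}(\mathbf v_j)$. The derivative of $\mathbf r_i$ with respect to the weight from first-layer neuron $k$ to the first member of pair $j$ is $\gamma v_{ij}H_{ik}\boldsymbol\sigma_j$. Keeping only these columns of $\mathbf J$ and using $\mathbf H\mathbf H^T\succeq\mathbf P$, we get
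$$\mathbf J\mathbf J^T\succeq\gamma^2\sum_{j=1}^K\mathbf X_j,\qquad \mathbf X_j=(\mathbf V_j\mathbf P\mathbf V_j)\otimes\boldsymbol\sigma_j\boldsymbol\sigma_j^T .$$
The $\mathbf X_j$ are independent and positive semidefinite, with $\|\mathbf X_j\|\le m\tau$.

By Step 1 and Lemma 3.1, $E\,\mathbf v_j\mathbf v_j^T\succeq\lambda_2\mathbf I$. Schur's theorem and (4) then give
$$E\mathbf X_j=\left(\mathbf P\circ E\,\mathbf v_j\mathbf v_j^T\right)\otimes\mathbf I_m\succeq\lambda_2(\mathbf P\circ\mathbf I)\otimes\mathbf I_m\succeq\frac{\lambda_1\lambda_2\nu}{32}\,\mathbf I .$$
Put $\mu_1=K\lambda_1\lambda_2\nu/32$. By (6) and (7),
$$\frac{\mu_1}{8m\tau}\ge\frac{K\lambda_2}{512\,m}\min\left\{\frac{\lambda_1\nu}{N},1\right\}\ge c\,C_1\Lambda .$$
By Lemma 2.1, $\sum_j\mathbf X_j\succeq(\mu_1/2)\mathbf I$ except with probability at most $mNe^{-cC_1\Lambda}\le p/8$. Since $\mu_1\ge cL_1L_2\delta^{3/2}\Lambda^{-7/2}$, the second part of (8) follows.

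*Step 4: The upper bound.* By Lemma 2.1, $\sum_j\boldsymbol\sigma_j\boldsymbol\sigma_j^T\preceq L_2\mathbf I$ except with probability at most $me^{-K/(3m)}\le p/8$. The first-layer columns of $\mathbf J_i$ vanish, and the output layer contributes at most $(L_2+1)\mathbf I$ to $\mathbf J_i\mathbf J_i^T$. Hence
$$\mathbf J_i\mathbf J_i^T\preceq2\gamma^2(L_1+1)\sum_jv_{ij}^2\,\boldsymbol\sigma_j\boldsymbol\sigma_j^T+(L_2+1)\mathbf I\preceq\gamma^2L_1L_2\,\mathbf I,$$
because $v_{ij}\le1/4$, $\gamma\ge1$ and $L_1\ge3$. □

### D. Convergence of Backpropagation

We first bound the variation of the Jacobian, at any depth.

*Lemma 3.3:* Consider a network with $D$ hidden layers and $Q$ hidden neurons, and an input of norm at most one. Suppose that, on a convex set of parameters, the weight matrix entering hidden layer $l$ has norm at most $A_l$ for $2\le l\le D$, and the output matrix has norm at most $A_o$. Let these bounds be at least one, and put $\Pi=A_2\cdots A_D$. Then the Jacobian of the output is Lipschitz on this set, with constant
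$$M=5D^3(Q+1)\,\Pi^3A_o .$$

*Proof:* Let dots denote derivatives along a line of unit speed in parameter space. Write $\mathbf z_l=\mathbf W_l\mathbf a_{l-1}+\mathbf b_l$ and $\mathbf a_l=g(\mathbf z_l)$, where $\mathbf a_0$ is the fixed input. Then
$$\|\dot{\mathbf a}_l\|\le\|\dot{\mathbf z}_l\|\le A_l\|\dot{\mathbf a}_{l-1}\|+\sqrt{Q+1},$$
$$\|\ddot{\mathbf a}_l\|\le A_l\|\ddot{\mathbf a}_{l-1}\|+2\|\dot{\mathbf a}_{l-1}\|+\|\dot{\mathbf z}_l\|^2,$$
where the terms involving $\mathbf a_0$ are absent for $l=1$. It follows that $\|\dot{\mathbf z}_l\|\le D\Pi\sqrt{Q+1}$ and $\|\ddot{\mathbf a}_D\|\le3D^3(Q+1)\Pi^3$.

The second derivative of the output thus has norm at most $A_o\|\ddot{\mathbf a}_D\|+2\|\dot{\mathbf a}_D\|\le M$. So the inner product of the output with any unit vector has a Hessian of norm at most $M$, which proves the claim. □

The next lemma treats (2) as a perturbation of the randomized Kaczmarz method [21]. Related local analyses appear in [15] and [22].

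*Lemma 3.4:* Suppose that (3) and (8) hold for some $\kappa$ and $R$, and that every $\mathbf J_i$ is $M$-Lipschitz on the unit ball around $\theta_0$. Suppose also that
$$\kappa\rho\ge\frac{64(NR)^{3/2}}{p},\qquad\text{where}\quad\rho=\min\left\{1,\frac{\kappa}{18N^{3/2}RM}\right\}. \tag{9}$$
Run (2) with $\eta=\kappa^{-2}$. With probability at least $1-p/4$, the sequence $\theta_s$ converges and
$$\max_i\|\mathbf r_i(\theta_s)\|^2\le\frac{8NR}{p}\exp\left(-\frac{s}{2NR}\right)\quad\text{for all }s\ge0. \tag{10}$$

*Proof:* A superscript $0$ denotes evaluation at $\theta_0$. Put
$$\Gamma=\mathbf J^0(\mathbf J^0)^T,\qquad \mu=\kappa^2/R,\qquad |\mathbf v|^2=\mathbf v^T\Gamma^{-1}\mathbf v,\qquad \Phi=|\mathbf r|^2 .$$
Note that (8) forces $R\ge1$. The vector $\mathbf z=(\mathbf J^0)^T\Gamma^{-1}\mathbf r$ satisfies $\mathbf J_i^0\mathbf z=\mathbf r_i$ and $\|\mathbf z\|^2=\Phi$. Hence
$$\|\mathbf r_i\|^2\le\kappa^2\Phi,\qquad \mu\Phi\le\|\mathbf r\|^2. \tag{11}$$

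Consider a step on sample $i$ whose two endpoints are within $\rho$ of $\theta_0$. Let $\bar{\mathbf J}$ be the average of $\mathbf J$ over the segment joining them. The new residual is
$$\mathbf r^+=\mathbf r-\eta\,\mathbf J^0(\mathbf J_i^0)^T\mathbf r_i-\eta\,\mathbf F\mathbf r_i,\qquad \mathbf F=\bar{\mathbf J}\mathbf J_i^T-\mathbf J^0(\mathbf J_i^0)^T .$$
We have $\|\bar{\mathbf J}-\mathbf J^0\|\le\sqrt NM\rho$, $\|\mathbf J^0\|\le\sqrt N\kappa$ and $\|\mathbf J_i-\mathbf J_i^0\|\le M\rho\le\kappa$. Thus $\|\mathbf F\|\le3\sqrt N\kappa M\rho\le\mu/(6N)$, and so
$$|\eta\mathbf F\mathbf r_i|\le\frac{\eta\sqrt\mu}{6N}\|\mathbf r\| .$$
Since $\mathbf J^0(\mathbf J_i^0)^T$ is the $i$th block column of $\Gamma$,
$$|\mathbf r-\eta\mathbf J^0(\mathbf J_i^0)^T\mathbf r_i|^2=\Phi-2\eta\|\mathbf r_i\|^2+\eta^2\|(\mathbf J_i^0)^T\mathbf r_i\|^2\le\Phi-\eta\|\mathbf r_i\|^2 .$$
These two estimates, together with (11) and $\eta\mu\le1$, give
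$$\Phi^+\le\Phi-\eta\|\mathbf r_i\|^2+\frac{\eta}{2N}\|\mathbf r\|^2. \tag{12}$$
By (11), the right side of (12) is nonnegative for every $i$, and its average over $i$ is at most $\zeta\Phi$, where $\zeta=1-1/(2NR)$.

Let $\chi_s$ be the indicator that the first $s$ steps have total length at most $\rho$. Inequality (12) applies when $\chi_{s+1}=1$. Since its right side is always nonnegative, $\zeta^{-s}\chi_s\Phi_s$ is a nonnegative supermartingale. By (3), it starts at $\Phi_0\le NR/\kappa^2$.

When $\chi_s=1$, the next step has length at most $2\eta\kappa\|\mathbf r_{i_s}\|\le2\sqrt{\Phi_s}$. By Jensen's inequality and (9),
$$E\sum_{s\ge0}\chi_s\|\theta_{s+1}-\theta_s\|\le2\sqrt{\Phi_0}\sum_{s\ge0}\zeta^{s/2}\le\frac{8(NR)^{3/2}}{\kappa}\le\frac{p\rho}{8}.$$
If some $\chi_s$ vanishes, the sum on the left exceeds $\rho$. This has probability at most $p/8$. Otherwise the path has finite length and converges.

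Finally, by the maximal inequality for nonnegative supermartingales, $\zeta^{-s}\chi_s\Phi_s\le8\Phi_0/p$ for all $s$, except with probability at most $p/8$. Now (11) gives (10). □

*Theorem 3.2:* There is an absolute constant $C_3$ with the following property. Let the samples satisfy (1) and the widths satisfy (7), and put $Q=L_1+L_2$. Initialize the TLFN for $\delta$ with
$$\gamma\ge\left(\frac{QN}{\delta p}\right)^{C_3},$$
and run (2) with $\eta=1/(\gamma^2L_1L_2)$. With probability at least $1-p$, the weights converge to a network that fits all samples exactly, and (10) holds with $R=C_2\Lambda^{7/2}\delta^{-3/2}$. In particular, every error is at most $\epsilon$ after
$$2R\ln\frac{8NR}{p\epsilon^2}$$
epochs. For $m\le N$, condition (7) can be met with $Q=O(\delta^{-1}\sqrt{mN}\,\Lambda^{5/2})$.

*Proof:* By Theorem 3.1, (8) holds except with probability at most $p/2$. Call a quantity *moderate* if it is at most $(QN/(\delta p))^C$. Since $m\le Q$, both $\Lambda$ and $R$ are moderate.

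The weight matrix between the hidden layers has expected squared Frobenius norm $L_2T^2$, where $T^2\le C\Lambda^2/\delta$. By Markov's inequality its norm is moderate, except with probability at most $p/16$. The output matrix has norm at most $\gamma\sqrt{mL_2}$. Each of these norms grows by at most one on the unit ball around $\theta_0$.

Lemma 3.3 therefore gives a Lipschitz constant $M$ for which $M/\gamma$ is moderate. As $\kappa\ge\gamma$, the number $1/\rho$ is moderate. Thus (9) holds when $C_3$ is large, and Lemma 3.4 applies.

For the last assertion, take $L_1=L_2=2\lceil C\delta^{-1}\sqrt{mN}\Lambda^{5/2}\rceil$. □

## IV. Arbitrary Distinct Samples

In low dimensions $\delta$ is necessarily small. On a line, for instance, it is $O(1/N)$, and Theorem 3.2 then saves no neurons. We give two ways around this.

### A. Additional Narrow Layers

Random sigmoid layers with large gain drive nearby inputs apart. Poole *et al.* [23] described this effect, and Agarwal, Awasthi and Kale [24] used depth to improve the conditioning of wide networks. We need a version for layers of logarithmic width.

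*Lemma 4.1:* There are absolute constants $T_0\ge1$ and $0<\delta_0\le1$ with the following property. Let two points of the unit ball at distance $d$ enter a layer of $L_0$ independent neurons of type $(T_0,T_0)$. Except with probability at most $e^{-cL_0}$, their output vectors, divided by $\sqrt{L_0}$, are at least $\min\{2d,\delta_0\}$ apart.

*Proof:* Call the points $\mathbf y,\mathbf y'$, and put $\alpha=e^{-9/2}/\sqrt{2\pi}$. With probability at least $1/2$, a neuron satisfies both
$$|\mathbf w\cdot(\mathbf y-\mathbf y')|\ge T_0d/2\qquad\text{and}\qquad|\mathbf w\cdot\mathbf y|\le2T_0 .$$
Given such a $\mathbf w$, the event $|\mathbf w\cdot\mathbf y+b|\le1$ has probability at least $2\alpha/T_0$. Since $g$ is increasing and $g'\ge1/10$ on $[-2,2]$, the two outputs then differ by at least $\min\{T_0d,1\}/20$.

By Lemma 2.1, at least $\alpha L_0/(2T_0)$ neurons have this property, except with probability at most $e^{-\alpha L_0/(8T_0)}$. The squared normalized distance is then at least
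$$\frac{\alpha}{800\,T_0}\min\{T_0^2d^2,1\}.$$
Take $T_0=3200/\alpha$ and $\delta_0=2/T_0$. □

*Theorem 4.1:* Let the samples satisfy (1), with $m\le N$. For sufficiently large absolute constants $C$, put $\Lambda_0=\ln(mN/p)$ and
$$k=\left\lceil\log_2\frac2\delta\right\rceil,\qquad L_0=\left\lceil C\ln\frac{Nk}{p}\right\rceil,\qquad L_1=L_2=2\left\lceil C\sqrt{mN}\,\Lambda_0^{5/2}\right\rceil .$$
Take $k$ hidden layers of $L_0$ neurons of type $(T_0,T_0)$, followed by a TLFN of widths $L_1,L_2$ initialized for $\delta_0$. Let $Q=kL_0+L_1+L_2$ and $\gamma\ge(QN/(\delta p))^C$. Train all layers by (2) with $\eta=1/(\gamma^2L_1L_2)$.

With probability at least $1-p$, the weights converge to an exact fit, and (10) holds with $R=O(\Lambda_0^{7/2})$, independently of $\delta$.

*Proof:* Apply Lemma 4.1 to every pair of samples, one layer at a time. Since $2^k\delta\ge\delta_0$, the normalized inputs of the TLFN are at least $\delta_0$ apart, except with probability at most $kN^2e^{-cL_0}\le p/16$.

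Condition on the narrow layers. The widths satisfy (7) with $\delta_0$ in place of $\delta$, also in the definition of $\Lambda$. By Section II-B, $\mathbf J(\theta_0)$ has the same nonzero columns as the Jacobian of the TLFN alone on these inputs. Theorem 3.1 thus gives (8) with $R=O(\Lambda_0^{7/2})$, except with probability at most $p/2$.

All matrices between narrow layers have norm at most $3T_0$, except with probability at most $ke^{-L_0/2}\le p/16$. As in the proof of Theorem 3.2, the two matrices entering the wide layers have moderate norm, except with probability at most $p/16$ each. The number $(3T_0+1)^k$ is also moderate.

By Lemma 3.3, $M/\gamma$ is again moderate. Hence (9) holds, and Lemma 3.4 applies. The failure probabilities sum to at most $p$. □

### B. Two Hidden Layers Without a Uniform Rate

If we give up control of $R$ and $\gamma$, neither extra layers nor logarithmic factors are needed. Huang's quantizers [1] serve as a witness that the Jacobian has full rank. For generic inputs, a rank statement of this kind was proved by Madden [5].

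*Theorem 4.2:* Let the samples satisfy (1) for some $\delta>0$, and put
$$L=\left\lceil\sqrt{N/(2m+1)}\right\rceil,\qquad L_1=\lceil N/L\rceil+L-1,\qquad L_2=2mL,$$
so that $L_1+L_2\le2\sqrt{(2m+1)N}+2m+1$. Draw the parameters of the first layer, those of the mirrored pairs, and vectors $\boldsymbol\sigma_j\in\mathbf R^m$ from any distribution with a joint density.

Almost surely there are $R,\eta_0,\gamma_0$, depending on the inputs, the draw and $p$, with the following property. For $\gamma\ge\gamma_0$ and $\eta=\eta_0/\gamma^2$, rule (2) converges and satisfies (10) with probability at least $1-p$.

*Proof:* Take $\gamma=1$, and consider the columns of $\mathbf J(\theta_0)$ that belong to the weights between the hidden layers. The Gram determinant of the $mN$ rows of this submatrix is analytic in the drawn parameters. We show that it is nonzero at one point.

Choose $\mathbf w$ so that the numbers $\mathbf w\cdot\mathbf x_i$ are distinct. Choose cut points $s_1<\dots<s_{L-1}$, different from these numbers, that split the samples into $L$ nonempty groups of size at most $\lceil N/L\rceil$.

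By Lemma 3.1, the output vectors of single sigmoid neurons span $\mathbf R^N$. So for each group there are $\lceil N/L\rceil$ neurons whose output matrix on that group has full row rank. By analyticity one choice serves all groups, as in [1, Theorem 3.1]. Place these neurons in the first layer.

Let the other first-layer neurons be $g(T(\mathbf w\cdot\mathbf x-s_a))$ for $1\le a<L$. As $T\to\infty$, their sum $S(\mathbf x)$ tends to $a-1$ on group $a$. Index the pairs by $(a,o)$, with $a\le L$ and $o\le m$. Give pair $(a,o)$ the net input $U(S(\mathbf x)-a+1)$ and the vector $\boldsymbol\sigma=\mathbf e_o$.

Let $T\to\infty$ and then $U\to\infty$. The value of $g'$ at pair $(a,o)$ tends to $1/4$ on group $a$ and to zero on the other groups. Consider the columns for the weights from the first $\lceil N/L\rceil$ neurons to the first member of each pair. After reordering, they tend to a block diagonal matrix whose blocks have full row rank. Hence the determinant is nonzero for some finite $T,U$, and therefore almost everywhere.

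Fix a draw for which it is nonzero. Then (8) holds for all $\gamma\ge1$ with $\kappa=\gamma\kappa_0$, for some $\kappa_0$ and $R$ independent of $\gamma$. Lemma 3.3 gives $M=\gamma M_0$ with $M_0$ independent of $\gamma$. Thus $\rho$ does not depend on $\gamma$, and (9) holds for large $\gamma$. Apply Lemma 3.4 with $\eta_0=\kappa_0^{-2}$. □

## V. Storage Capacity

Theorem 3.2 can also be read with the network given. Fix $\delta$ and $p$. A TLFN with $Q$ hidden neurons, split evenly between its layers, can be trained by (2) to store any
$$N\le c_{\delta,p}\,\frac{Q^2}{m\ln^5Q}$$
samples satisfying (1), provided $N\ge m$. Up to a constant and the logarithmic factor, this is the capacity $Q^2/(4(m+2))$ that Huang obtained by setting the weights by hand.

No method can do much better in the worst case. Suppose that a layered sigmoid network fits every choice of targets exactly on some $N$ inputs. The smooth map from its parameters to $\mathbf R^{mN}$ then covers a set of positive measure, so by Sard's theorem it has at least $mN$ parameters (see also [5]). Connections between hidden layers join odd layers to even ones, so there are at most $Q^2/4$ of them. Hence
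$$Q^2/4+Q(n+m+1)+m\ge mN .$$
For $m\le N$ and $n\le\sqrt{mN}$, this forces $Q\ge\sqrt{mN}/7$ at every depth. The same holds for larger $n$ if the inputs lie in a subspace of dimension at most $\sqrt{mN}$.

Thus the number of neurons in Theorem 4.1 is optimal up to polylogarithmic factors. So is the number in Theorem 3.2, whenever $1/\delta$ is polylogarithmic in $N$. The Boolean example of Section I is the case $\mathbf x_i\in\{\pm n^{-1/2}\}^n$, with $N=2^n$, $m=1$ and $\delta=n^{-1/2}$.

## VI. Conclusion

We have proved that, from a lazy random initialization, online backpropagation learns any separated samples with nearly the least number of hidden neurons that can store them in the worst case. Two hidden layers suffice when $1/\delta$ is polylogarithmic in $N$, and a few narrow layers handle closer inputs.

The networks of Theorems 3.2 and 4.1 have three further properties.

1) The conditions on the initial draw involve only the inputs, so one successful draw serves every choice of targets in the unit ball.
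2) Training costs as much as evaluating the network on the whole training set $O(R\ln(NR/(p\epsilon)))$ times.
3) The proofs remain valid if only the weights between the last two hidden layers are adjusted, since the lower bound in (8) uses no other columns. This supports the suggestion of Baum, discussed in [1], that adjusting one level of connections is enough.

The results concern training error and make no claim about generalization. The constants have not been optimized. Mirroring and the large factor $\gamma$ are used to keep the Jacobian nearly constant. Whether $\tilde O(\sqrt{mN})$ neurons suffice with independent output weights of the customary size $L_2^{-1/2}$ remains open.

## References

[1] G.-B. Huang, "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Networks*, vol. 14, pp. 274–281, 2003.

[2] S. Tamura and M. Tateishi, "Capabilities of a four-layered feedforward neural network: Four layers versus three," *IEEE Trans. Neural Networks*, vol. 8, pp. 251–255, 1997.

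[3] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," in *Proc. NeurIPS*, 2019.

[4] R. Vershynin, "Memory capacity of neural networks with threshold and ReLU activations," arXiv:2001.06938, 2020.

[5] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons," arXiv:2405.13738, 2024.

[6] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," in *Proc. ICML*, 2019.

[7] S. Oymak and M. Soltanolkotabi, "Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks," *IEEE J. Sel. Areas Inform. Theory*, vol. 1, pp. 84–105, 2020.

[8] K. Kawaguchi and J. Huang, "Gradient descent finds global minima for generalizable deep neural networks of practical sizes," in *Proc. Allerton Conf.*, 2019.

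[9] Q. Nguyen and M. Mondelli, "Global convergence of deep networks with one wide layer followed by pyramidal topology," in *Proc. NeurIPS*, 2020.

[10] K. Karhadkar, M. Murray, and G. Montúfar, "Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension," in *Proc. NeurIPS*, 2024.

[11] A. Daniely, "Neural networks learning and memorization with (almost) no over-parameterization," in *Proc. NeurIPS*, 2020.

[12] A. Montanari and Y. Zhong, "The interpolation phase transition in neural networks: Memorization and generalization under lazy training," *Ann. Statist.*, vol. 50, pp. 2816–2847, 2022.

[13] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," in *Proc. NeurIPS*, 2022.

[14] R. Ge, R. Wang, and H. Zhao, "Mildly overparametrized neural nets can memorize training data efficiently," arXiv:1909.11837, 2019.

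[15] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *Proc. NeurIPS*, 2019.

[16] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," in *Proc. NeurIPS*, 2018.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. Amsterdam: North-Holland, 2001, pp. 317–366.

[19] F. J. Narcowich and J. D. Ward, "Norms of inverses and condition numbers for matrices associated with scattered data," *J. Approx. Theory*, vol. 64, pp. 69–94, 1991.

[20] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NIPS*, 2015.

[21] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.

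[22] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma, "Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems," in *Proc. NeurIPS*, 2023.

[23] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," in *Proc. NIPS*, 2016.

[24] N. Agarwal, P. Awasthi, and S. Kale, "A deep conditioning treatment of neural networks," in *Proc. ALT*, 2021.
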